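\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\arrL}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\arrP}{\stackrel{P}{\longrightarrow}}
\newcommand{\gh}{\widehat{g}_N}

\begin{document}

\title{A Short Proof of the Limit Theorem for\\ Minimum Local Distance Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum local distance estimator of Garg, Tenorio and Willcox recovers a density at a point from nearest-neighbor distances in disjoint subsets of a sample. We give a short proof of its consistency, asymptotic normality and mean squared error rate. Each subset minimum is written as a function of one exponential variable. Dominated convergence then reduces the limit law to the central limit theorem for iid exponentials, and the arithmetic--geometric mean inequality controls the error made in taking a reciprocal. The proof requires smoothness only at the point of estimation, and one of the two original conditions on the number of subsets is not needed.
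\end{abstract}

\section{Introduction}

Distances to nearby observations have long been used to estimate a probability density. The $k$-nearest-neighbor estimator goes back to Loftsgaarden and Quesenberry \cite{LQ}; central limit theorems for it and for weighted versions can be found in \cite{BCCDR,BD}. Garg, Tenorio and Willcox \cite{GTW} proposed a variant, the minimum local distance estimator. It divides $N$ observations into $m$ subsets of size $s$, averages the $m$ nearest-neighbor distances, and takes a scaled reciprocal. Related split-sample rules were later studied by Ryu and Kim \cite{RK}, whose revised paper also gives error rates for density estimators of this kind.

The main theorem of \cite{GTW}, Proposition 2.2 there, states that the estimator is consistent and that, for suitable $m$ and $s$, it is asymptotically normal with mean squared error (MSE) of order $1/m$. The only proof we know of the full statement is the original one. It derives moment identities by repeated integration by parts, evaluates their limits with a result on approximate identities, and verifies Lindeberg's condition by a series of tail estimates. For the MSE of the density estimate it refers to a Taylor expansion. That step needs a further argument, because $1/t$ is unbounded near zero.

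Our approach is to realize the scaled minima for all subset sizes on one probability space, where they converge in $L^2$ to a multiple of an exponential variable. Their average is then an average of iid exponentials, up to a bias and a negligible error. No integration by parts or limit theorem for triangular arrays is needed, and the reciprocal is handled without moments of the average above the second.

The tools are classical. The representation of order statistics by exponential variables is associated with R\'enyi \cite{Renyi} and is used for nearest-neighbor density estimates in \cite{BCCDR,BD}. The exponential limit law of a scaled nearest-neighbor distance is also well known; see \cite{LPS}. The arithmetic--geometric mean inequality is used to bound an inverse moment of a sample mean in \cite[Lemma 3]{Mad}; here it is applied with an exponent proportional to $m$. Our contribution is the short proof obtained by combining these ideas.

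Section \ref{sec:theory} states one lemma and the theorem, and compares the theorem with its original form. Section \ref{sec:conc} comments on the method and on higher dimensions. The proofs are in Appendix \ref{sec:proofs}, whose first two items make up the complete proof of the theorem.

\section{Theoretical framework}\label{sec:theory}

If an observation has density $f$, its distance to a point $x_*$ has density $g(y)=f(x_*+y)+f(x_*-y)$ for $y\ge0$, and $g(0)=2f(x_*)$. As in \cite{GTW}, we work directly with these distances.

Let $X_1,\dots,X_N$ be iid non-negative variables with density $g$, distribution function $G$ and quantile function $Q(z)=\inf\{y\ge 0:G(y)\ge z\}$. Throughout, $g$ is right-continuous at zero, $g(0)>0$, and we write
\[
\theta=1/g(0).
\]
Following \cite{GTW}, a function $H$ is said to satisfy a \emph{tail condition} if $|H(z)|\le C(1-z)^{-k}$ a.e.\ on $(0,1)$ for some $C,k>0$. Our only global assumption, also in force throughout, is a tail condition on $Q$ itself:
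\begin{equation}\label{eq:tail}
Q(z)\le C(1-z)^{-k},\qquad 0<z<1.
\end{equation}
By Markov's inequality, it holds whenever $\Ex X_1^\delta<\infty$ for some $\delta>0$. For rates of convergence we add the local condition
\begin{equation}\label{eq:smooth}
g(y)=g(0)+\Oh(y^2)\qquad\text{as } y\to0^+,
\end{equation}
which holds, for instance, if $f$ is twice differentiable at $x_*$.

\subsection{Limits of first order statistics}

The following lemma contains all that we need about the minimum of a single subset.

\begin{lemma}\label{lem:min}
Let $\xi$ be exponential with mean one. For integers $s\ge1$ define
\[
W_s=(s+1)\,Q(1-e^{-\xi/s}).
\]
Then $W_s$ has the law of $(s+1)\min\{X_1,\dots,X_s\}$, and:
\begin{itemize}
\item[(i)] $W_s\to\theta\xi$ in $L^2$ as $s\to\infty$.
\item[(ii)] If \eqref{eq:smooth} holds, then $\Ex W_s=\theta+\Oh(s^{-2})$.
\item[(iii)] $K=\sup_s\Ex[W_s^{-1/2}]$ is finite.
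\end{itemize}
\end{lemma}

Both examples worked out in \cite{GTW} can now be checked without differentiating $Q$.

\begin{example}
The Cauchy density is smooth and has a finite absolute moment of order $1/2$, so \eqref{eq:tail} and \eqref{eq:smooth} hold at every $x_*$. The same reasoning applies to an exponential density at any $x_*>0$. In that case $g$ jumps at $y=x_*$, which affects neither condition.
\end{example}

\subsection{Estimators and their properties}

Let $N=ms$, where $m=m_N\to\infty$ and $s=s_N\to\infty$. Divide the sample, independently of its values, into $m$ disjoint subsets of size $s$, and let $M_j$ be the minimum of the $j$th subset. The estimators of $1/g(0)$ and $g(0)$ are
\[
T_N=\frac{s+1}{m}\sum_{j=1}^m M_j,\qquad \gh=\frac1{T_N}.
\]
In \cite{GTW} they are denoted by $\widehat{f^{-1}(0)}_N$ and $\widehat{f(0)}_N$.

\begin{thm}\label{thm:main}
Under the standing assumptions, the following hold as $N\to\infty$.
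\begin{itemize}
\item[(i)] $\mse(T_N)\to0$ and $\mse(\gh)\to0$. In particular, $\gh\arrP g(0)$.
\item[(ii)] Assume \eqref{eq:smooth}. Then $\mse(T_N)$ and $\mse(\gh)$ are $\Oh(m^{-1}+s^{-4})$. If also $\sqrt m/s^2\to0$, then both are $\Oh(1/m)$, and
\begin{align}
\sqrt m\,\bigl(T_N-1/g(0)\bigr)&\arrL N(0,1/g(0)^2),\label{eq:cltT}\\
\sqrt m\,\bigl(\gh-g(0)\bigr)&\arrL N(0,g(0)^2).\label{eq:cltg}
\end{align}
\end{itemize}
\end{thm}

If $s\asymp N^\alpha$, then $\sqrt m/s^2\asymp N^{(1-5\alpha)/2}$. So (ii) gives \eqref{eq:cltT}, \eqref{eq:cltg} and the MSE rate $\Oh(N^{-(1-\alpha)})$ for every $\alpha\in(1/5,1)$, which includes the range $(1/5,1/3)$ of \cite{GTW}. At $\alpha=1/5$ it gives the rate $\Oh(N^{-4/5})$.

The rate is printed in \cite{GTW} as $\Oh(N^{-4/5-\varepsilon})$. This is a misprint for $\Oh(N^{-4/5+\varepsilon})$, which is the bound $\Oh(1/m)$ at $\alpha=1/5+\varepsilon$. The next result, which is not used in proving the theorem, shows that the exponent $4/5$ cannot be improved. It applies, for example, to the standard Cauchy density at $x_*=0$.

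\begin{prop}\label{prop:sharp}
Suppose that $g(y)=g(0)+\gamma y^2+o(y^2)$ with $\gamma\ne0$. Then, however $m,s\to\infty$ are chosen, $N^{4/5}\mse(T_N)$ and $N^{4/5}\mse(\gh)$ are bounded away from zero for large $N$.
\end{prop}

\subsubsection*{Comparison with the original hypotheses}

Part (i) of \cite[Proposition 2.2]{GTW} assumes that $g$ is differentiable a.e., that $g$ and $g'$ are continuous at zero, and that $Q''$ satisfies a tail condition. Part (ii) assumes that $g$ is twice differentiable, that $g'(0)=0$, that $g''$ is continuous at zero, that $Q'''$ satisfies a tail condition, and that both $\sqrt m/s\to\infty$ and $\sqrt m/s^2\to0$. In each part $G$ is invertible.

These hypotheses imply ours. In part (ii), Taylor's formula gives \eqref{eq:smooth}. A tail condition passes from $H'$ to $H$, since
\[
|H(z)|\le|H(0)|+\int_0^z|H'(u)|\,du\le(|H(0)|+C)(1-z)^{-k},
\]
and doing this two or three times gives \eqref{eq:tail}. Here each derivative of $Q$ is understood to be the integral of the next, as the integrations by parts in \cite{GTW} require.\footnote{In part (ii) this is automatic. A function that is differentiable at every point of a compact interval, with integrable derivative, is the integral of that derivative \cite[Theorem 7.21]{Rudin}. Hence $Q'=1/(g\circ Q)$ obeys a tail bound up to the first zero of $g\circ Q$, and so there is no such zero in $[0,1)$. In part (i) the convention is needed for the original statement to be true. A density proportional to $1/[(n+2)\log^2(n+2)]$ on $[n,n+1)$, $n\ge0$, has $Q''=0$ a.e., but $1-G(y)\asymp1/\log y$ for large $y$, so that $\Ex M_1=\infty$ for every $s$.}

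In fact \eqref{eq:tail} is necessary. Markov's inequality gives
\[
Q(z)(1-z)^s=Q(z)\,\Prob(M_1>Q(z))\le\Ex M_1 ,
\]
so \eqref{eq:tail} holds as soon as $\mse(T_N)$ is finite for a single $N$.

\section{Discussion and generalizations}\label{sec:conc}

Each part of Lemma \ref{lem:min} has one role: (i) gives the variance and the limit law, (ii) gives the bias, and (iii) allows us to take reciprocals. The factor $s+1$ makes the linear part of $Q$ contribute exactly $\theta$ to the mean, so the bias comes only from the cubic remainder. The limit law of the centered average requires no relation between $m$ and $s$, which explains why the condition $\sqrt m/s\to\infty$ can be dropped.

Apart from \eqref{eq:tail}, the proof uses only the continuity of $G$ and its expansion at zero. It therefore applies to observations in $\R^d$ with a finite moment of some positive order, if $X_i$ is taken to be the volume of the ball centered at $x_*$ whose boundary passes through the $i$th observation. When $f$ is twice differentiable and positive at $x_*$, symmetry of the ball gives $G(y)=f(x_*)\,y+\Oh(y^{1+2/d})$. Replacing the exponent $3$ by $1+2/d$ in the proof of Lemma \ref{lem:min}(ii) gives a bias of $\Oh(s^{-2/d})$. Thus $1/T_N$ estimates $f(x_*)$ with MSE $\Oh(m^{-1}+s^{-4/d})$. For $s\asymp N^{d/(d+4)}$ this is the familiar nearest-neighbor rate $\Oh(N^{-4/(d+4)})$; compare \cite{BD,RK}.

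\begin{thebibliography}{9}

\bibitem{BCCDR}
Biau, G., Chazal, F., Cohen-Steiner, D., Devroye, L., and Rodr\'{\i}guez, C. (2011).
A weighted $k$-nearest neighbor density estimate for geometric inference.
\emph{Electronic Journal of Statistics}, 5:204--237.

\bibitem{BD}
Biau, G. and Devroye, L. (2015).
\emph{Lectures on the Nearest Neighbor Method}. Springer.

\bibitem{GTW}
Garg, V.~V., Tenorio, L., and Willcox, K. (2014).
Minimum local distance density estimation. arXiv:1412.2851.
Later published in \emph{Communications in Statistics -- Theory and Methods}. We refer to the arXiv version.

\bibitem{LPS}
Leonenko, N., Pronzato, L., and Savani, V. (2008).
A class of R\'enyi information estimators for multidimensional densities.
\emph{Annals of Statistics}, 36:2153--2182.

\bibitem{LQ}
Loftsgaarden, D.~O. and Quesenberry, C.~P. (1965).
A nonparametric estimate of a multivariate density function.
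\emph{Annals of Mathematical Statistics}, 36:1049--1051.

\bibitem{Mad}
Maddison, C.~J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y.~W. (2017).
Filtering variational objectives. arXiv:1705.09279.

\bibitem{Renyi}
R\'enyi, A. (1953).
On the theory of order statistics.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4:191--231.

\bibitem{Rudin}
Rudin, W. (1987).
\emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

\bibitem{RK}
Ryu, J.~J. and Kim, Y.-H.
Minimax optimal algorithms with fixed-$k$-nearest neighbors.
arXiv:2202.02464, revised version (first posted in 2022 under a different title).

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Lemma \ref{lem:min}:}
Put $U=1-e^{-\xi/s}$, so that $W_s=(s+1)Q(U)$. The law of $W_s$ is as stated because
\[
\Prob(Q(U)>y)=\Prob(U>G(y))=(1-G(y))^s .
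\]
As $z\to0^+$ we have $Q(z)\to0$ and $z=G(Q(z))\sim Q(z)/\theta$, that is, $Q(z)/z\to\theta$. Using this near zero, and the monotonicity of $Q$ and \eqref{eq:tail} away from zero, we obtain constants $c,C_1>0$ with
\begin{equation}\label{eq:sandwich}
c\,z\le Q(z)\le C_1\,z\,(1-z)^{-k},\qquad 0<z<1 .
\end{equation}
Note also that $U\le\xi/s$, and that $(1-U)^{-k}\le e^{\xi/4}$ when $s\ge4k$.

(i) Since $(s+1)U\to\xi$ and $Q(U)/U\to\theta$, we have $W_s\to\theta\xi$ almost surely. For $s\ge4k$, \eqref{eq:sandwich} gives $0\le W_s\le2C_1\xi e^{\xi/4}$. This bound is square integrable, so dominated convergence applies.

(ii) By \eqref{eq:smooth}, $z=G(Q(z))=Q(z)/\theta+\Oh(z^3)$ near zero. Together with \eqref{eq:tail}, this gives $|Q(z)-\theta z|\le C_2\,z^3(1-z)^{-k}$ on $(0,1)$ for some $C_2$. Hence, for $s\ge4k$,
\begin{equation}\label{eq:bias}
|W_s-\theta(s+1)U|\le 2C_2\,s^{-2}\,\xi^3e^{\xi/4}.
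\end{equation}
Now take expectations, using $\Ex U=1-\Ex e^{-\xi/s}=1/(s+1)$.

(iii) By \eqref{eq:sandwich} and Bernoulli's inequality, $W_s\ge csU\ge c\,[1-(1-U)^s]=c\,(1-e^{-\xi})$. The variable $1-e^{-\xi}$ is uniform on $(0,1)$, so $K\le2/\sqrt c$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
All the assertions depend only on the law of $T_N$. We may therefore take $T_N=m^{-1}\sum_{j=1}^m W_{s,j}$, where $W_{s,j}$ is built as in Lemma \ref{lem:min} from $\xi_j$, and $\xi_1,\xi_2,\dots$ are iid exponential with mean one. Let $b_s=\Ex W_s-\theta$. By Lemma \ref{lem:min}(i), $b_s\to0$ and $\Var W_s\to\theta^2$. Under \eqref{eq:smooth}, Lemma \ref{lem:min}(ii) gives $b_s=\Oh(s^{-2})$. All claims about $\mse(T_N)$ now follow from
\[
\mse(T_N)=m^{-1}\Var W_s+b_s^2 .
\]
In particular, $T_N\arrP\theta$.

\smallskip
\emph{Limit laws.} The difference between $\sqrt m\,(T_N-\theta-b_s)$ and $\theta m^{-1/2}\sum_{j=1}^m(\xi_j-1)$ has mean zero and variance $\Var(W_s-\theta\xi)$, which tends to zero by Lemma \ref{lem:min}(i). The central limit theorem for the iid sequence $(\xi_j)$ thus gives
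\begin{equation}\label{eq:centered}
\sqrt m\,(T_N-\theta-b_s)\arrL N(0,\theta^2).
\end{equation}
If \eqref{eq:smooth} holds and $\sqrt m/s^2\to0$, then $\sqrt m\,b_s\to0$, and \eqref{eq:cltT} follows. So does \eqref{eq:cltg}, by Slutsky's theorem and the identity $\gh-g(0)=-(T_N-\theta)/(\theta T_N)$.

\smallskip
\emph{MSE of the reciprocal.} By Lemma \ref{lem:min}(iii), we can fix $a\in(0,\theta]$ with $K\sqrt a\le1/2$. For $t>0$ and $m\ge4$,
\begin{equation}\label{eq:recip}
\Bigl(\frac1t-\frac1\theta\Bigr)^2\le\frac{(t-\theta)^2}{a^2\theta^2}+\frac1{a^2}\Bigl(\frac at\Bigr)^{m/2}.
\end{equation}
Indeed, the first term suffices if $t\ge a$. If $t<a$, the left side is at most $t^{-2}=a^{-2}(a/t)^2$, and the second term suffices. By the arithmetic--geometric mean inequality and independence,
\[
\Ex\bigl[T_N^{-m/2}\bigr]\le\Ex\prod_{j=1}^m W_{s,j}^{-1/2}\le K^m .
\]
Setting $t=T_N$ in \eqref{eq:recip} and taking expectations therefore yields
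\[
\mse(\gh)\le\frac{\mse(T_N)}{a^2\theta^2}+\frac{2^{-m}}{a^2}.
\]
Since $2^{-m}\le1/m$, the claims about $\mse(\gh)$ follow from those about $\mse(T_N)$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:sharp}:}
Here $G(y)=y/\theta+\gamma y^3/3+o(y^3)$, so $Q(z)-\theta z\sim-\gamma\theta^4z^3/3$. Thus $s^2[W_s-\theta(s+1)U]\to-\gamma\theta^4\xi^3/3$ almost surely. By \eqref{eq:bias} and dominated convergence, $s^2b_s\to\beta$, where $\beta=-2\gamma\theta^4\ne0$. By \eqref{eq:centered} and $T_N\arrP\theta$, the probability of the event
\[
\bigl\{\operatorname{sign}(\beta)\sqrt m\,(T_N-\theta-b_s)\ge1,\ \ T_N\le2\theta\bigr\}
\]
has a positive limit. On this event, for large $N$,
\[
2\theta^2\,|\gh-g(0)|\ \ge\ |T_N-\theta|\ \ge\ m^{-1/2}+\tfrac12|\beta|\,s^{-2}.
\]
Since $ms=N$, either $m\le N^{4/5}$ or $s\le N^{1/5}$, so the right side is at least $\min\{1,|\beta|/2\}\,N^{-2/5}$. Squaring and taking expectations completes the proof. \qed

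\end{document}
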